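# The Exact Price of Concentrability for Least-Squares Q-Iteration over Hölder Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Yang, Wang and Wang remove the concentrability coefficient from the analysis of fitted Q-iteration. They assume that Bellman backups lie in a Hölder ball and fit them by kernel ridge regression. We ask whether the change of estimator is needed, or whether least squares over the same ball already has such a guarantee. Let the smoothness be $\alpha>d/2$, put $\omega=\alpha/(2\alpha+d)$, sample uniformly, and let the concentrability be at most $n^c$. For every $\alpha\ge1$, we prove that the worst-case loss of least-squares Q-iteration is
$$n^{-\omega+\min\{c/2,\;\omega-2\omega^2\}+o(1)}.$$
Least squares therefore pays the full square root of the concentrability until its loss reaches $n^{-2\omega^2}$, although other estimators pay nothing. For $\alpha<1$ the dependence disappears. The proof also gives the exact worst-case exponent of Hölder-constrained least squares in every $L^p$ norm, $2\le p\le\infty$.

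## 1 Introduction

Fitted Q-iteration (FQI) learns a value function from batch data by repeated regression. In its classical form, each regression is least squares over a fixed class. The standard analysis [6, 7, 2] bounds the error in $L^2(\tau)$, where $\tau$ is the sampling distribution, and transfers it to the distributions that policies visit. The transfer costs a factor $\sqrt C$, where $C$ bounds the concentrability coefficients
$$C_\infty(j)=\sup_{\pi_1,\dots,\pi_j}\Big\|\frac{d(\nu P_{\pi_1}\cdots P_{\pi_j})}{d\tau}\Big\|_\infty \tag{1}$$
for an initial distribution $\nu$.

Yu et al. [12] avoid this factor. Assuming that backups lie in a Hölder ball $\Theta^\alpha(L)$, and under conditions on a kernel, they obtain the supremum norm rate $(\log n/n)^\omega$. Their approach changes both the norm of the analysis and the estimator. Would changing the norm have been enough?

There is reason to think so. Under uniform sampling no region lacks data, and for $\alpha>d/2$ least squares is rate optimal in $L^2$. To lose $\sqrt C$, it would have to place an error as large as its entire $L^2$ risk on a prescribed set of volume $1/C$. Schmidt-Hieber and Zamolodtchikov [8] rule this out for Lipschitz regression in one dimension when the truth is strictly inside the ball. Their local perturbation method is developed further in [10].

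Earlier negative results concern other phenomena. The lower bound of [2] applies to all algorithms and rests on poor coverage. The examples of [1, 3] show that least squares can be suboptimal in $L^2$ for classes of large entropy. Closest in spirit is [4], which constructs an RKHS and a covariate shift for which norm-constrained least squares is worse than ridge regression. We know of no earlier determination of the worst-case rate for the problem considered here.

This paper makes two contributions. First, we find the exact exponent of the loss of least-squares FQI, and of its $m$-step version, at every polynomial level of concentrability. Second, we show that for $\alpha\ge1$ the error of least squares can concentrate as much as its $L^2$ size and smoothness permit. The lower bounds are the new part. The upper bounds use standard methods and are included to prove sharpness.

## 2 Background

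### 2.1 Reinforcement Learning

We consider MDPs with state space $\mathcal S=[0,1]^d$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, and discount $\gamma\in(0,1)$. Rewards are random and bounded in absolute value by $R_{\max}$. Put $V_{\max}=R_{\max}/(1-\gamma)$. We write $T_\pi$ and $Q^\pi$ for the Bellman operator and action-value function of a policy $\pi$, and $Q^*$ for the optimal action-value function.

Approximate modified policy iteration (AMPI) starts from $Q_0=0$ and sets $Q_{j+1}=(T_{\pi_j})^mQ_j+\epsilon_{j+1}$, where $\pi_j$ is greedy for $Q_j$. By [7, Lemma 2],
$$Q^*-Q^{\pi_K}\le 2\sum_{i=1}^K\sum_{j\ge i}\gamma^jP_{ij}|\epsilon_{K+1-i}|+\frac{2\gamma^{K+1}V_{\max}}{1-\gamma},$$
where $P_{ij}$ is a convex combination of products of $j$ state-action transition kernels. Hence
$$\|Q^*-Q^{\pi_K}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\max_{j\le K}\sup_{s,a}\int\max_{a'}|\epsilon_j(s',a')|\,P(ds'|s,a)+\frac{2\gamma^{K+1}V_{\max}}{1-\gamma}.\tag{2}$$

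### 2.2 Constrained Least Squares

We observe $y_i=f(x_i)+\xi_i$, with $x_i$ independent and uniform on $[0,1]^d$. Given the design, the $\xi_i$ are independent, centered and bounded by $\sigma$. Their laws may depend on $x_i$. The sample size may be anything between a fixed positive multiple of $n$ and $n$.

A least squares estimator (LSE) $\hat f$ over a convex class $\Theta$ minimizes $\sum_i(y_i-g(x_i))^2$ over $g\in\Theta$. It satisfies
$$\sum_i\big(y_i-\hat f(x_i)\big)\big(g-\hat f\big)(x_i)\le0\qquad\text{for all }g\in\Theta.\tag{3}$$

## 3 Approximate Modified Policy Iteration with Least Squares

### 3.1 Function Class

Throughout, $\alpha>d/2$, $k=\lfloor\alpha\rfloor$ and $\beta=\alpha-k$. We use the class of [12, Eq. (5)]:
$$\Theta^\alpha(L)=\{f:[f]\le L\},\qquad [f]=\max_{|\nu|=k}\sup_{x\ne x'}\frac{|\partial^\nu f(x)-\partial^\nu f(x')|}{\|x-x'\|_\infty^{\beta}}.$$
For integer $\alpha$, this bounds the oscillation of the derivatives of order $\alpha$. In that case we use weak derivatives and essential suprema. The class is the sum of a compact set and the polynomials of degree at most $k$, so an LSE exists.

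### 3.2 Implementation

Fix a finite $m\ge1$. The case $m=1$ is FQI.

> **Algorithm 1.** Set $Q_0=0$. For $j=0,\dots,K-1$:
>
> 1. Draw $n$ fresh state-action pairs from $\tau$. From each, run an $m$-step rollout that follows $\pi_j$ after the first action.
> 2. Form the targets $y=\sum_{t<m}\gamma^tr^{(t)}+\gamma^m\max_aQ_j(s^{(m)},a)$.
> 3. For each action $a$, let $Q_{j+1}(\cdot,a)$ be an LSE over $\Theta^\alpha(L)$, clipped to $[-V_{\max},V_{\max}]$.
>
> Return the greedy policy $\pi_K$.

Ties may be broken by any measurable rule.

## 4 Theoretical Results

The quantities $\alpha,d,L,R_{\max},\gamma,m,|\mathcal A|$ are fixed, and constants may depend on them.

**Assumption 1.** *For every policy $\pi$, action $a$ and measurable $Q$ with $\|Q\|_\infty\le V_{\max}$, we have $(T_\pi)^mQ(\cdot,a)\in\Theta^\alpha(L)$.*

**Assumption 2.** *The distribution $\tau$ is uniform on $\mathcal S\times\mathcal A$.*

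**Assumption 3.** *Each $P(\cdot|s,a)$ has a density bounded by $n^c$. The value $c=\infty$ means no restriction.*

Assumption 1 is the Hölder closure condition of [12], imposed on bounded functions. Assumption 2 is the most favorable case of their sampling condition. Up to the factor $|\mathcal A|$, Assumption 3 says that (1) is at most $n^c$ for all $\nu$ and all $j\ge1$.

**Theorem 4** (worst-case loss). *Let $c\in(0,\infty]$ and $\log n/\log(1/\gamma)\le K\le n$. Let $\mathcal L_n(c)$ be the supremum of $\mathbb E\|Q^*-Q^{\pi_K}\|_\infty$ for Algorithm 1 under Assumptions 1–3. If $\alpha\ge1$, then*
$$\mathcal L_n(c)=n^{-\omega+\min\{c/2,\;\omega-2\omega^2\}+o(1)}.$$
*If $\alpha<1$, then $\mathcal L_n(c)\le n^{-\omega+o(1)}$.*

For example, take $d=1$, $\alpha=3/2$ and $c\ge3/16$. Least squares then has exponent $9/32$, whereas $\omega=12/32$. Estimators with the optimal supremum norm rate [9] attain the exponent $\omega$ for every $c$; Appendix A includes a short verification.

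Theorem 4 rests on two results about a single regression.

**Theorem 5** (one-step upper bounds). *Let $f\in\Theta^\alpha(L)$ and let $n$ be large. With probability at least $1-n^{-4}$, every LSE satisfies*
$$\|\hat f-f\|_2\lesssim(\log n/n)^{\omega},\qquad\|\hat f-f\|_\infty\lesssim(\log n/n)^{2\omega^2}.$$
*If $\alpha<1$, it also satisfies $\|\hat f-f\|_\infty\lesssim(\log n)(\log n/n)^\omega$.*

**Theorem 6** (concentration of the one-step error). *Let $\alpha\ge1$, $\sigma>0$ and $0<u_1<u_2<\omega-2\omega^2$. There are constants $c_1,C>0$ such that, for all large $n$, one can find*

- *a number $M\in[n^{u_1},n^{u_2}]$,*
- *a regression function $f^*\in\Theta^\alpha(L)$ with $\|f^*\|_\infty\le n^{-c_1}$,*
- *disjoint sets $\Omega,\mathcal B\subset[0,1]^d$ with $|\Omega|\asymp M^{-2}$,*

*with the following property. Let the noise be uniform on $\{\pm\sigma\}$ in $\mathcal B$ and zero elsewhere. With probability $1-o(1)$, every LSE satisfies*
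$$|\hat f-f^*|\ge Mn^{-\omega}(\log n)^{-C}$$
*on a subset of $\Omega$ of volume at least $|\Omega|(\log n)^{-C}$.*

Thus Chebyshev's inequality applied to the $L^2$ rate is tight, up to logarithms, throughout the range that smoothness allows. For $\alpha\ge1$ and $2\le p\le\infty$, the two theorems give the worst-case $L^p$ rate in probability:
$$n^{-\omega+(1-2/p)(\omega-2\omega^2)+o(1)}.$$

The large error in Theorem 6 occurs where the observations are noiseless, because the Hölder constraint couples distant points. We make it tight between a large noisy region and a small region elsewhere. The LSE can then fit the noise in the first region only by shifting its $k$-th derivative in the second.

For integer $\alpha$ this already suffices. For fractional $\alpha$ the shift must be amplified. A shift along an interval has to be cancelled nearby, since the $L^2$ error is small. We leave only a short window for the cancellation, which forces a larger shift there, and we repeat this a bounded number of times.

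The hard functions depend on $n$ and lie on the boundary of the ball, and the noise depends on the state. Assumptions 1–3 allow all of this. We claim no lower bound when the truth is a fixed factor inside the ball. For integer $\alpha$, the lower bound concerns the class of Section 3.1, and not the alternative convention with Lipschitz derivatives of order $\alpha-1$. The proofs follow the references.

# Supplementary Material

We scale so that $L=1$ and take $n$ large. The symbols $\lessapprox$ and $\gtrapprox$ hide a fixed power of $\log n$.

## A Proof of Theorem 5

Let $R$ be a power of two with $R^{2\alpha+d}\asymp n/\log n$. Multiply lengths by $R$ and function values by $R^\alpha$. This preserves $[\cdot]$ and turns the domain into $[0,R]^d$. Appendices A–C use these units. With $\xi_i$ the original noise, set
$$\|g\|_n^2=\frac{R^d}n\sum_ig(x_i)^2,\qquad\Xi(g)=\frac{R^{d+\alpha}}n\sum_i\xi_ig(x_i).$$
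The error $e=\hat f-f$ maximizes $2\Xi(g)-\|g\|_n^2$ subject to $[f+g]\le1$. It satisfies $[e]\le2$ and, by (3), $\|e\|_n^2\le\Xi(e)$.

For a dyadic box $\Delta$, let $g_\Delta$ be $g$ pulled back affinely to the unit cube. Let $\|g\|_\Delta$ be the maximum of $[g_\Delta]$ and of $\|\partial^\nu g_\Delta\|_\infty$ over $|\nu|\le k$.

**Lemma 7.** *There is a constant $J$ such that, for every $g$, each dyadic cube $\Delta$ of side $\varrho$ has a dyadic subcube $\Delta'$ of side $2^{-J}\varrho$ with*
$$\|g\|_\Delta\lesssim\varrho^\alpha[g]+\inf_{\Delta'}|g|.$$

*Proof.* Rescale to $\varrho=1$. Taylor's formula and equivalence of norms on polynomials give $\|g\|_\Delta\lesssim[g]+\sup_\Delta|g|$. On a subcube containing a maximizer of $|g|$, the oscillation of $g$ is $\lesssim2^{-J\min(\alpha,1)}\|g\|_\Delta$. For large $J$ this term is absorbed on the left. ∎

**Lemma 8.** *With probability at least $1-n^{-4}$, every dyadic box $\Delta$ with sides at least $1/R$ contains $\asymp n|\Delta|/R^d$ design points and satisfies*
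$$|\Xi(g1_\Delta)|\lesssim\sigma|\Delta|^{1/2}\|g\|_\Delta\quad\text{for all }g.$$

*Proof.* There are polynomially many boxes. Each has expected count $\gtrsim R^{2\alpha-d}\log n$, so Chernoff's bound gives the counts $N_\Delta$.

The unit ball of $\|\cdot\|_\Delta$ has supremum norm entropy $\lesssim\varepsilon^{-d/\alpha}$ [11, Theorem 2.7.1]. Since $\alpha>d/2$, Dudley's integral converges. Given the design, the supremum of $|\sum_{x_i\in\Delta}\xi_ig(x_i)|$ over this ball therefore has mean $\lesssim\sigma\sqrt{N_\Delta}$. Bounded differences and a union bound give $\lesssim\sigma\sqrt{N_\Delta\log n}$ for all boxes at once. Multiply by $R^{d+\alpha}/n$. ∎

Work on this event. Summing over unit cubes,
$$\sum_\Delta\|e\|_\Delta^2\lesssim R^d+\|e\|_n^2\le R^d+\Xi(e)\lesssim R^d+R^{d/2}\Big(\sum_\Delta\|e\|_\Delta^2\Big)^{1/2}.$$
Therefore
$$\int e^2\le\sum_\Delta\|e\|_\Delta^2\lesssim R^d.\tag{4}$$
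Lemma 7 at scale $\varrho\asymp R^{d/(2\alpha+d)}$ now gives $\|e\|_\infty\lesssim\varrho^\alpha+(R/\varrho)^{d/2}\asymp R^{d\omega}$. In the original units, these are the first two claims.

For $\alpha<1$ we perturb the estimator, in the spirit of [8]. Here $d=1$. Let $M=\|e\|_\infty$, choose an odd $p\asymp\log n$ with $2^p\ge R^2$, and suppose $M\ge Ap$ for a large constant $A$. The map $t\mapsto t^p/(pM^{p-1})$ has derivative in $[0,1]$ on $[-M,M]$. Each increment of $\hat f-e^p/(pM^{p-1})$ is thus a convex combination of increments of $\hat f$ and $f$. This function is feasible, and (3) gives
$$\|e^{(p+1)/2}\|_n^2-\Xi(e^p)\le0.$$
On a unit interval with $M_\Delta:=\sup_\Delta|e|\ge M/2$, we have $|e|^p\ge M_\Delta^p/2$ and $\|e^p\|_\Delta\le M_\Delta^p$. Such an interval contributes at least $M_\Delta^p$ to the left side, and one of them contributes at least $M^p$. The other intervals together contribute at least $-CR(M/2)^p$. This is a contradiction, so $M\lesssim\log n$. ∎

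For comparison, fit a polynomial of degree $k$ separately on each unit cube. Its difference $g$ from a polynomial within $O(1)$ of $f$ satisfies $\|g\|_\Delta^2\lesssim\|g1_\Delta\|_n^2\lesssim\|g\|_\Delta$. This estimator has uniform error $O(1)$. By (2), using it in Algorithm 1 gives loss $n^{-\omega+o(1)}$ for every $c$.

## B Proof of Theorem 6

Write $x=(x_1,x_\perp)$. For a power of two $\Gamma$ with $\log\Gamma\asymp\log n$, define the tile $Z=[-\Gamma/2,\Gamma/2]^d$ and the boxes
$$B=\big[\tfrac{7\Gamma}{32},\tfrac{9\Gamma}{32}\big]\times\big[-\tfrac\Gamma{32},\tfrac\Gamma{32}\big]^{d-1},\qquad B'=\big[\tfrac{3\Gamma}{16},\tfrac{5\Gamma}{16}\big]\times\big[-\tfrac\Gamma{32},\tfrac\Gamma{32}\big]^{d-1}.$$
Let $\mathcal B=B+2\Gamma\mathbb Z^d$. The following deterministic statement is proved in Appendix C.

**Proposition 9.** *Let $\alpha\ge1$ and $\varepsilon>0$. There is $c_0>0$ such that, for large $\Gamma$, there exist $M\in[\Gamma^{d\omega-\varepsilon},\Gamma^{d\omega}]$, a box $\Omega_0\subset Z\setminus B$ of volume $\asymp\Gamma^d/M^2$, and $2\Gamma$-periodic functions $f^*,u$ with these properties.*

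1. *We have $[f^*]\le1$ and $\|f^*\|_\infty\lesssim\Gamma^\alpha$. The function $u$ vanishes on $\mathcal B$, and $\sum_\Delta\sup_\Delta u^2\lesssim\Gamma^d$ over the unit cubes of one period.*
2. *If $v$ is supported in $\mathcal B$, $[v]\le c_0$ and $|\partial_1^kv|\le c_0$, then $[f^*+u+v]\le1$.*
3. *Suppose $[f^*+e]\le1$ on $Z$, $\int_Ze^2\lessapprox\Gamma^d$ and $\int_{B'}(\partial_1^ke)_+\gtrapprox\Gamma^d$. Then $|e|\gtrapprox M$ on at least a fraction $1/(k+1)$ of $\Omega_0$.*

Choose $\Gamma^{d\omega}\asymp n^{(u_1+u_2)/2}$ and $\varepsilon$ small. Then $M\in[n^{u_1},n^{u_2}]$. Since $R^{d\omega}=n^{\omega-2\omega^2+o(1)}$, the ratio $\Gamma/R$ is polynomially small, which gives the required bound on $\|f^*\|_\infty$.

Translate the domain to $[-\Gamma/2,R-\Gamma/2]^d$. It contains $\asymp(R/\Gamma)^d$ tiles $Z+2\Gamma z$. Let $\Omega$ be the union of their copies of $\Omega_0$.

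**The LSE fits the noise.** Place a translate $\psi_\Delta$ of a fixed smooth bump in each unit cube of $\mathcal B$ within the domain. Given the design, the $\Xi(\psi_\Delta)$ are independent Rademacher sums of variance $\asymp1/\log n$. By the inequalities of Khintchine and Chebyshev, with probability $1-o(1)$,
$$v=\sum_\Delta\operatorname{sign}(\Xi(\psi_\Delta))\,\psi_\Delta\quad\text{satisfies}\quad\Xi(v)\gtrsim R^d/\sqrt{\log n}.$$
Take the bump small enough for property 2. By convexity, $f^*+t(u+v)$ is feasible for $t\in[0,1]$. Also $\Xi(u)=0$ and $\|u+v\|_n^2\lesssim R^d$. Taking $t$ to be a small multiple of $1/\sqrt{\log n}$ shows that
$$\Xi(e)\gtrsim R^d/\log n.$$

**It does so on many tiles.** For each tile, let $X=\Gamma^{-d}\Xi(e1_{\rm tile})$ and $Y=\Gamma^{-d}\sum_\Delta\|e\|_\Delta^2$, summing over its unit cubes. Lemma 8 gives $|X|\lesssim\sqrt Y$. The average of $X$ over tiles is $\gtrsim1/\log n$, and that of $Y$ is $\lesssim1$ by (4). By Cauchy–Schwarz and Markov's inequality, a fraction $\gtrsim(\log n)^{-2}$ of the tiles have both
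$$X\gtrsim1/\log n,\qquad Y\le(\log n)^3.$$
Fix such a tile, identify it with $Z$, and put $E=\partial_1^ke$.

**Fitting the noise requires a positive derivative.** Let $S$ be convolution in $x_1$ with a fixed smooth, compactly supported kernel dilated to dyadic width $\lambda\asymp(\log n)^6$. Choose the kernel to reproduce polynomials of degree less than $k$.

Partition $B$ into boxes $\Delta$ of size $\lambda\times1\times\dots\times1$. Move the $x_1$-derivatives of $Se$ onto the kernel. This bounds $\|Se\|_\Delta$ by a constant times the average of $\|e\|_{\Delta'}$ over the $O(\lambda)$ unit cubes $\Delta'$ involved in the convolution. Lemma 8 then gives
$$|\Xi(1_BSe)|\lesssim\lambda^{-1/2}\Gamma^d\sqrt Y=o(\Gamma^d/\log n).$$

The remainder $g=e-Se$ has $[g]\lesssim1$ on $B$. Taylor's formula gives $\int_B|g|\lesssim\lambda^k\int_{B''}|E|$, where $B''$ is $B$ enlarged by $O(\lambda)$ in $x_1$. Lemmas 7 and 8 on cubes of side $\varrho$ give
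$$|\Xi(1_Bg)|\lesssim\Gamma^d\varrho^{\alpha-d/2}+\varrho^{-d/2}\lambda^k\int_{B''}|E|.$$
Choose $\varrho^{\alpha-d/2}\asymp(\log n)^{-2}$. Since $X\gtrsim1/\log n$, we obtain $\int_{B''}|E|\gtrapprox\Gamma^d$.

Let $\chi(x_1)\in[0,1]$ be a smooth cutoff at scale $\Gamma$, equal to one on $B''$ and vanishing near the ends of $B'$. Integration by parts gives $|\int_{B'}\chi E|\lessapprox\Gamma^{d-k}$. As $2E_+=|E|+E$ and $k\ge1$, it follows that $\int_{B'}E_+\gtrapprox\Gamma^d$.

Property 3 now applies on every selected tile. Returning to the original units proves Theorem 6. ∎

## C Proof of Proposition 9

Put $\ell_*=\Gamma^{d/(2\alpha+d)}$, so that $\ell_*<\Gamma^{1/2}$ and $\ell_*^\alpha=\Gamma^{d\omega}$. Let $I_0=[\Gamma/16,7\Gamma/16]$ and $E=\partial_1^ke$. Fix a smooth $\zeta:\mathbb R^{d-1}\to[0,1]$ that equals one on $[-1,1]^{d-1}$ and vanishes outside $[-2,2]^{d-1}$. If $d=1$, take $\zeta=1$.

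We use the following observation.

(★) *If $E\gtrapprox D$ almost everywhere on a box of length $\ell$ in $x_1$, then $|e|\gtrapprox D\ell^k$ on at least a fraction $1/(k+1)$ of the box.*

Indeed, every $k$-th difference of $e$ with step $\ell/(k+1)$ inside the box is $\gtrapprox D\ell^k$. One of its $k+1$ terms must be that large in absolute value.

### C.1 Integer smoothness

Choose a smooth $2\Gamma$-periodic $F_0:\mathbb R\to[1/2,1]$ that equals $1$ on $I_0$ and $1/2$ on $[-\Gamma/32,\Gamma/32]$. Let $f_0$ be the periodic, mean-zero $k$-fold antiderivative of $F_0$ minus its mean.

Choose a smooth compactly supported $g$ with $|g^{(k)}|\le1$ and $g^{(k)}=1$ on $[-1,1]$. To obtain $g^{(k)}$, cancel the moments of orders less than $k$ of a bump by a small function on a long disjoint interval. Let $u$ be the periodization of
$$\tfrac12\ell_*^k\,g(x_1/\ell_*)\,\zeta\big(x_\perp/(A\ell_*)\big).$$
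Take the constant $A\ge1$ so large that all $k$-th derivatives other than $\partial_1^ku$ are at most $1/4$ in absolute value. Set $f^*=f_0(x_1)-u$, $\Omega_0=[-\ell_*,\ell_*]^d$, $M=\ell_*^k$ and $c_0=1/4$.

Up to an additive constant, $\partial_1^kf^*$ takes values in $[0,1]$ and $\partial_1^k(f^*+u+v)$ takes values in $[1/4,5/4]$. Together with $\ell_*^{2k+d}=\Gamma^d$, this gives properties 1 and 2.

The derivative $\partial_1^kf^*$ is larger by exactly one on $B'$ than on $\Omega_0$. Feasibility of $f^*+e$ therefore forces
$$\operatorname*{ess\,inf}_{\Omega_0}E\ge\operatorname*{ess\,sup}_{B'}E\gtrapprox1.$$
Now (★) gives property 3.

### C.2 Fractional smoothness

Let $k\ge1$ and $0<\beta<1$. Call $F$ *admissible* if $|F(x)-F(x')|\le\|x-x'\|_\infty^\beta$ on its domain.

**Step 1: scales.** Fix a small $\delta>0$. Put
$$q=\lfloor(k-1)/2\rfloor,\qquad\Lambda=e^{\sqrt{\log\Gamma}},\qquad D_i=\Gamma^{(i-1)\delta}.$$
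The factor $\Lambda$ dominates every power of $\log n$ and is $\Gamma^{o(1)}$. Let $N$ be the largest index with $D_N\le\ell_*^\beta\Gamma^{-4\alpha\delta/\beta}$. It does not depend on $\Gamma$, and $N\ge2$ for small $\delta$. For $1\le i\le N$ define
$$\ell_i=\min\{\Gamma^{1/2},(\Gamma^d/D_i^2)^{1/(2k+d)}\},\qquad H_i=\ell_i^\beta/D_i,\qquad\rho_i=\Gamma^\delta H_i\ell_i,$$
$$s_i=\beta\rho_i^{\beta-1},\qquad s_i'=2^{\beta-1}s_i,\qquad w_i=A\ell_i\Gamma^{-\delta/(2q+1)},\qquad\eta_i=32\Lambda^2\ell_i^2\rho_i^{\beta-2},$$
where $A$ is a large constant. Define $b_i$ by
$$D_i^2\ell_i^{2k+1}b_i^{d-1}=\Gamma^d.\tag{5}$$
For $d\le2$, this holds with $b_i=\ell_i$, which we take.

Since $D_i\le\ell_*^\beta$, we have $\ell_i\ge\ell_*$. Consequently $H_i\ge\Gamma^{4\alpha\delta/\beta}$ and $1\le(b_i/\ell_i)^{d-1}\le H_i^2$, so $\ell_i\le b_i\le H_i\ell_i$. The $\ell_i$ are nonincreasing. With $\rho_0=\Gamma$ and $\delta<(1-\beta)/2$, substitution gives
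$$\Lambda b_i=o(\rho_i),\quad\rho_i=o(\rho_{i-1}),\quad\eta_i\lesssim\Lambda^2\Gamma^{-\delta}D_i,\quad D_{i+1}=o(s_iw_i),\quad D_{N+1}=o(\ell_*^\beta).\tag{6}$$
For the fourth relation, use $s_i\ell_i=\beta D_iH_i^\beta\Gamma^{-\delta(1-\beta)}\gtrsim\Gamma^{3\delta}D_i$.

**Step 2: the derivative of $f^*$ on slabs.** Put $p_1=-\ell_1/2$ and $p_{i+1}=p_i+2\rho_i$. Stage $i$ consists of the intervals
$$I_i=p_i+[-4\Lambda\ell_i,4\Lambda\ell_i],\qquad I_i^\pm=I_i\pm\rho_i.$$
We identify an interval with the slab of points of $Z$ whose first coordinate lies in it. These slabs and $I_0$ are disjoint. We prescribe a function $F$ on them, which will equal $\partial_1^kf^*$ up to a constant.

Let $\theta=4\ell_1/\Gamma$. On $I_0$ set $F(x)=(1-\theta)^{1-\beta}x_1^\beta$. Define $h_1$ and $\varphi_1$ by $\varphi_1(0)=0$ and
$$h_1+\varphi_1(y)=\max_{t\in I_0}\big\{(1-\theta)^{1-\beta}t^\beta-(t-p_1-y)^\beta\big\}.\tag{7}$$
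This is the $c$-transform familiar from optimal transport. For $i\ge2$ put $\varphi_i(y)=-s_{i-1}'y$. By (6), each $\varphi_i$ is $o(s_i)$-Lipschitz on $|y|\le4\Lambda\ell_i$. Define three more functions,
$$\varphi_i^+(y)=s_iy,\qquad\varphi_i^-(y)=\varphi_i(-\ell_i)-s_i(y+\ell_i),\qquad\varphi_i^\circ(y)=s_i'(y+w_i),$$
and let $G_i=\max\{\varphi_i,\varphi_i^+,\varphi_i^-,\varphi_i^\circ\}$. Comparing slopes shows that:

- the set $J_i=\{G_i=\varphi_i\}$ contains $[-\ell_i,-2w_i]$ and is contained in $[-\ell_i,0]$;
- the *window* $\{G_i=\varphi_i^\circ\}$ is contained in $[-Cw_i,Cw_i]$;
- for $|y|\le w_i/2$, $G_i$ exceeds $\varphi_i$ and $\varphi_i^\pm$ by at least $s_iw_i/8$.

Successive stages have opposite orientations. Write $F_i=(-1)^{i-1}(F-h_i)$, and choose the constants $h_2,\dots,h_N$ so that
$$F_i+F_{i+1}\equiv(2\rho_i)^\beta+s_i'w_i-\eta_i.$$
Let $W_i(y)=D_ig^{(k)}(y/(\Lambda\ell_i))$, where now $g$ is smooth, supported in $[-3,3]$, and equal to $t^k/k!$ on $[-2,2]$. For $|y|\le4\Lambda\ell_i$ prescribe
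$$F_i(p_i\pm\rho_i+y,x_\perp)=\rho_i^\beta+\varphi_i^\pm(y)-\eta_i,$$
$$F_i(p_i+y,x_\perp)=G_i(y)+s_i(|y|-\Lambda\ell_i)_++W_i(y)\big[1-\zeta(x_\perp/b_i)\big].$$
Where $W_i$ is negative, the middle term dominates it. Thus on $I_i$,
$$F_i\ge G_i,\quad\text{with equality if }|y|\le\Lambda\ell_i\text{ and }\|x_\perp\|_\infty\le b_i.\tag{8}$$

**Step 3: the derivative of $f^*+u+v$.** Take a smooth even $\kappa\ge0$, supported in $[-3,3]$ and equal to one on $[-2,2]$. For $0\le j\le q$, take smooth even $\kappa_j$ supported in $[-1/2,1/2]$ with
$$\int t^{2j'}\kappa_j=1_{\{j=j'\}}\int t^{2j}\kappa\qquad(0\le j'\le q).$$
Set
$$U_i(y)=D_i\Big[\kappa(y/\ell_i)-\sum_{j=0}^q(\ell_i/w_i)^{2j+1}\kappa_j(y/w_i)\Big].$$
All moments of $U_i$ of order less than $k$ vanish. For $A$ large, $|U_i|\le D_{i+1}$.

A *modified profile* is obtained from $F$ by adding $U_i(y)\zeta(x_\perp/(2b_i))$ to $F_i$ on every $I_i$, and adding $\partial_1^kv$ on $I_0$, with $v$ as in property 2. On $I_i$ it satisfies
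$$F_i\ge\varphi_i+D_i,\qquad F_i\ge\varphi_i^\pm,\qquad F_i\ge\varphi_i^\circ-D_{i+1}.\tag{9}$$
We check this in three ranges.

- For $|y|\le w_i/2$, use the gap $s_iw_i/8$ and (6).
- For $w_i/2<|y|\le2\ell_i$, we have $U_i=W_i=D_i$ and $\zeta(x_\perp/(2b_i))\ge\zeta(x_\perp/b_i)$. Hence $F_i\ge G_i+D_i$.
- For $|y|>2\ell_i$, we have $U_i\ge0$ and $G_i-\varphi_i\ge s_i\ell_i/2$.

**Step 4: admissibility on the slabs.** We treat the original profile and all modified profiles together.

Within a slab of stage $i$, the Hölder constant is $o(1)$. The terms of slope $O(s_i)$ contribute $O((\Lambda\ell_i/\rho_i)^{1-\beta})$, and the other terms contribute $O(D_{i+1}/w_i^\beta)$. Within $I_0$, the function $x_1^\beta$ has Hölder constant $c_\beta<1$, independent of $\Gamma$. We take $c_0=\min\{1-c_\beta,1/4\}$.

For $x\in I_i$ with $x_1=p_i+y$, define the slack
$$\mathrm{sl}_i(x,x')=|x_1-x_1'|^\beta-\big(F_i(x')-F_i(x)\big).$$
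Expand $|\cdot|^\beta$ to first order at $\pm\rho_i$ or $2\rho_i$. The remainder lies in $[-\eta_i,0]$, so
$$\mathrm{sl}_i(x,x')\in F_i(x)-\varphi_i^\pm(y)+[0,\eta_i]\qquad(x'\in I_i^\pm),\tag{10}$$
$$\mathrm{sl}_i(x,x')\in\big[F_i(x)-\varphi_i^\circ(y)\big]+\big[F_{i+1}(x')-\varphi_{i+1}(x_1'-p_{i+1})\big]+[0,\eta_i]\qquad(x'\in I_{i+1}).\tag{11}$$
These slacks are nonnegative by (8) or (9). Since $F_i(x')>F_i(x)$, such pairs are admissible. Pairs in $I_0\times I_1$ are admissible by (7)–(9), because $|\partial_1^kv|\le1=D_1$.

For the remaining pairs, note that $F_i$ is $o(\rho_i^\beta)$ on $I_i$ and $(1+o(1))\rho_i^\beta$ on $I_i^\pm$. On all later stages it is $(2^\beta+o(1))\rho_i^\beta$, and those stages lie at $x_1=p_i+(2+o(1))\rho_i$. As $2^\beta-1<1$, this settles the pairs joining $I_i^\pm$ to $I_i^\mp$ or to a later stage.

Finally, let $x\in I_{i-1}$, and let $x'$ lie in $I_i^\pm$ or in a stage after $i$. Comparing with $x''=(p_i,0)$ gives
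$$0\le F_i(x)-F_i(x')\le F_i(x)-F_i(x'')-\tfrac12\rho_i^\beta\le|x_1-p_i|^\beta-\tfrac12\rho_i^\beta\le|x_1-x_1'|^\beta.$$
The last step holds because replacing $p_i$ by $x_1'$ changes the power by $O(\rho_i\rho_{i-1}^{\beta-1})=o(\rho_i^\beta)$.

**Step 5: extension.** Let $F_0(x_1)$ be the original profile with $\zeta$ replaced by zero. Every profile is within $O(D_{N+1})$ of $F_0$. It equals $F_0$ whenever $x_1$ is within $\ell_*$ of the end of a slab.

We apply McShane's extension [5] to all profiles at once. For $t$ outside the intervals, put
$$F_0(t)=\sup_{F',x'}\big\{F'(x')-|t-x_1'|^\beta\big\},$$
where $F'$ ranges over the profiles and $x'$ over the slabs. Extend every profile by $F_0$. To show that the extensions are admissible on $Z$, it suffices to prove
$$F'(x')-F(x)\le|t-x_1'|^\beta+|t-x_1|^\beta\tag{12}$$
for any two profiles $F,F'$ and any $x,x'$ in the slabs.

If $|t-x_1'|\le\ell_*$, then $F'(x')=F(x_1',x_\perp)$, and (12) follows from Step 4. The case $|t-x_1|\le\ell_*$ is symmetric. Otherwise, the left side is at most $|x_1-x_1'|^\beta+O(D_{N+1})$. Then (12) follows from (6) and the inequality
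$$a^\beta+b^\beta-(a+b)^\beta\ge(2-2^\beta)\min(a,b)^\beta.$$

Next extend the original profile, and the modified profile with $v=0$, to $\mathbb R^d$ by reflection in the faces of $Z$. The folding map onto $Z$ is 1-Lipschitz, so admissibility is preserved. We may then add a different $\partial_1^kv$ on each copy of $B$ in $\mathcal B$. The only new pairs to check lie in different tiles and both fold into $B$. They are $\gtrsim\Gamma$ apart, and their increment is at most $c_\beta\|x-x'\|_\infty^\beta+2c_0$. They are therefore admissible.

It remains to integrate. Define $f_0$ from the periodic $F_0$ as in C.1. Let $\widehat W_i$ and $\widehat U_i$ be the compactly supported $k$-fold antiderivatives of $W_i$ and $U_i$. On $Z$ set
$$f^*=f_0(x_1)-\sum_i(-1)^{i-1}\widehat W_i(x_1-p_i)\,\zeta(x_\perp/b_i),$$
$$u=\sum_i(-1)^{i-1}\widehat U_i(x_1-p_i)\,\zeta(x_\perp/(2b_i)).$$
Extend the compactly supported terms by reflection, with a factor $(-1)^k$ for each reflection in $x_1$.

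Integrating from the nearer end of the support, and using $2q+1\le k$, gives for $j\le k+1$
$$|\widehat W_i^{(j)}|\lesssim D_i(\Lambda\ell_i)^k\ell_i^{-j},\qquad|\widehat U_i^{(j)}|\lesssim D_i\ell_i^kw_i^{-j}.$$
The compactly supported terms thus have seminorm $\lesssim(\Lambda^k+\Gamma^{\alpha\delta})/H_i=o(1)$. This verifies the constraint for every $k$-th derivative other than $\partial_1^k$, which was handled above. The bound on $\sum_\Delta\sup_\Delta u^2$ follows from (5). Properties 1 and 2 are proved.

**Step 6: amplification.** Let $e$ be as in property 3, and let $F$ be the original profile. Put $E_i=(-1)^{i-1}E$. Whenever $\|x-x'\|_\infty=|x_1-x_1'|$, feasibility of $f^*+e$ implies
$$E_i(x')-E_i(x)\le\mathrm{sl}_i(x,x').\tag{13}$$
All pairs used below satisfy this distance condition, by (6).

Suppose $\psi$ is a fixed smooth bump dilated to width $\lambda$ in $x_1$, and $\bar E$ is the average of $E$ over a transverse cube of side $b$. Integration by parts and Cauchy–Schwarz give
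$$\Big|\lambda^{-1}\int\psi\bar E\Big|\lessapprox\Gamma^{d/2}\lambda^{-k-1/2}b^{-(d-1)/2}.\tag{14}$$
Let $\bar E_i(y)$ be the average of $E_i(p_i+y,x_\perp)$ over $\|x_\perp\|_\infty\le b_i$. We prove by induction that
$$\int_{J_i}y^{2q}\bar E_i(y)\,dy\gtrapprox D_i\ell_i^{2q+1}.\tag{15}$$

*Base case.* For $y\in J_1$, write $p_1+y=-\theta a$ with $a\in[\Gamma/8,3\Gamma/8]$. By concavity, the maximum in (7) equals $-\theta a^\beta$ and is attained at $t=(1-\theta)a$. Let $x=(p_1+y,x_\perp)$ with $\|x_\perp\|_\infty\le b_1$. Let $x'=((1-\theta)a',x_\perp')\in I_0$ with $\|x'_\perp\|_\infty\le\Gamma/32$. Then
$$\mathrm{sl}_1(x,x')=\big(\theta a+(1-\theta)a'\big)^\beta-\theta a^\beta-(1-\theta)a'^\beta\lesssim\theta\Gamma^{\beta-2}(a-a')^2.$$
Average (13) over $x_\perp'$, and smoothly over $|a'-a|\le\Gamma^{1/2}$. The slack is $O(\Gamma^{-1/2})$, and the bound in (14) is $\lessapprox\Gamma^{-1/4}$. Hence $\bar E_1\ge-\Gamma^{-1/5}$ on $J_1$.

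Taking $a'=a$ in (13) also gives $\bar E_1(y)\ge E((1-\theta)a,x_\perp')$. Combining the two bounds,
$$\bar E_1(y)\ge E_+\big((1-\theta)a,x_\perp'\big)-\Gamma^{-1/5}.$$
The box $B'$ corresponds to values of $y$ in $[-4\ell_1/5,-\ell_1/5]\subset J_1$. Integrating and using $\int_{B'}E_+\gtrapprox\Gamma^d$ proves (15) for $i=1$.

*Induction step.* Assume (15) for some $i<N$. Suppose that $|y|\le\Lambda\ell_i$ and $G_i(y)=\varphi_i^\pm(y)$. By (8) and (10), the slack from $(p_i+y,x_\perp)$ to $I_i^\pm$ is at most $\eta_i$ when $\|x_\perp\|_\infty\le b_i$. Average (13) in $I_i^\pm$, with width $\Lambda\ell_i$ in $x_1'$ and over $\|x'_\perp\|_\infty\le b_i$. By (5), (6) and (14),
$$(\bar E_i(y))_-\lessapprox D_i\Lambda^{-k-1/2}.\tag{16}$$

Now take $\psi(y)=y^{2q}\chi(y/(\Lambda\ell_i))$, where $\chi\ge0$ is smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. By (5), (14) and $2q+1\le k$,
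$$\Big|\int\psi\bar E_i\Big|\lessapprox D_i\ell_i^{2q+1}\Lambda^{-1/2}.$$
The negative contribution to this integral from the points in (16) obeys the same bound. Both quantities are negligible compared with the contribution (15) from $J_i$.

The remaining points lie in the window. They must therefore contribute a negative amount of size $\gtrapprox D_i\ell_i^{2q+1}$. The integral of $\psi$ over the window is $\lesssim w_i^{2q+1}$. So there is a point $x=(p_i+y,x_\perp)$, with $y$ in the window and $\|x_\perp\|_\infty\le b_i$, such that
$$-E_i(x)\gtrapprox D_i(\ell_i/w_i)^{2q+1}\asymp D_{i+1}.$$

By (8) and (11), the slack from $x$ to any point $x'$ of $(p_{i+1}+J_{i+1})\times[-b_{i+1},b_{i+1}]^{d-1}$ is at most $\eta_i$. Since $E_{i+1}=-E_i$, inequality (13) gives
$$E_{i+1}(x')\ge-E_i(x)-\eta_i\gtrapprox D_{i+1}\tag{17}$$
on that whole set. This proves (15) for $i+1$. The number of stages is fixed, so the total loss is a fixed power of $\log n$.

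Finally, set
$$\Omega_0=\big(p_N+[-\ell_N,-\ell_N/2]\big)\times[-b_N,b_N]^{d-1},\qquad M=D_N\ell_N^k.$$
By (5), $|\Omega_0|\asymp\Gamma^d/M^2$ and $M\le\ell_*^\alpha$. Maximality of $N$ gives $M\ge\ell_*^\alpha\Gamma^{-(1+4\alpha/\beta)\delta}$, which is at least $\Gamma^{d\omega-\varepsilon}$ for small $\delta$. Property 3 follows from (17) and (★), applied to $(-1)^{N-1}e$. ∎

## D Proof of Theorem 4

We return to the original units. Except with exponentially small probability, every action receives at least $n/(2|\mathcal A|)$ samples in every iteration.

**Upper bound.** Given the past, each regression satisfies the hypotheses of Theorem 5 with $\sigma=2V_{\max}$. Clipping does not increase the error. Under Assumption 3,
$$\int|\epsilon_j(\cdot,a')|\,dP(\cdot|s,a)\le\min\big\{n^{c/2}\|\epsilon_j(\cdot,a')\|_2,\ \|\epsilon_j(\cdot,a')\|_\infty\big\}.$$
Insert Theorem 5 into (2). The failure events and the term $\gamma^K$ contribute $O(1/n)$. This proves both upper bounds.

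**Lower bound.** Choose $0<u_1<u_2<\min\{c/2,\omega-2\omega^2\}$. Apply Theorem 6 with $\sigma=R_{\max}/2$, and put $\mu=Mn^{-\omega}(\log n)^{-C}$. For a sign $\varsigma\in\{\pm1\}$, define an MDP as follows.

- Action 1 has mean reward $f_1=f^*$, with the noise of Theorem 6.
- Every other action has the deterministic reward $f_a=f^*+\varsigma\mu/2$.
- The next state is uniform on $\Omega$, independently of everything else.

Every backup is $f_a$ plus a constant, so Assumption 1 holds. The transition density is $O(M^2)=o(n^c)$, so Assumption 3 holds.

All mean rewards are polynomially small. By Theorem 5 and induction on $j$, with probability $1-o(1)$ we have $\|Q_j\|_\infty\lesssim n^{-c_2}$ for all $j\le K$ and some $c_2>0$. On this event clipping is inactive.

Condition on a history up to the last iteration for which this bound holds. Rewards on $\Omega$ are deterministic. Each final target is therefore the sum of its first reward, a common constant, and an independent centered variable $\xi_i'$ with $|\xi_i'|\lesssim n^{-c_2}$.

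Let $\hat f_a$ be the final fit minus the common constant. Let $\tilde f_a$ be an LSE computed from the first rewards alone, taking $\tilde f_a=f_a$ for $a\ne1$. Put $g=\hat f_a-\tilde f_a$ and add the two inequalities (3). In the units of Appendix A, with $\Xi'$ the noise functional of $\xi'$, Lemma 8 and (4) give, with probability $1-o(1)$,
$$\|g\|_n^2\le\Xi'(g)\lesssim n^{-c_2}\sum_\Delta\|g\|_\Delta\lesssim n^{-c_2}R^d.$$
Lemma 7 on cubes of side $2^J/R$ gives $\int g^2\lesssim R^{d-2\alpha}+\|g\|_n^2$. In the original units, then,
$$\|\hat f_a-\tilde f_a\|_2^2\le n^{-2\omega-c_3}\qquad\text{for some }c_3>0.$$
Since $\mu^2|\Omega|\gtrapprox n^{-2\omega}$, we have $|\hat f_a-\tilde f_a|\le\mu/8$ for all $a$ outside a polynomially small fraction of $\Omega$.

The law of $\tilde f_1$ does not depend on $\varsigma$. By Theorem 6, we can fix $\varsigma$ so that, with probability at least $1/2-o(1)$, the inequality $\varsigma(\tilde f_1-f^*)\ge\mu$ holds on a fraction $\gtrapprox1$ of $\Omega$. After removing the exceptional set, on a fraction $\gtrapprox1$ of $\Omega$ we have
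$$\varsigma(\hat f_1-\hat f_a)\ge\mu/4,\qquad\varsigma(f_1-f_a)=-\mu/2\qquad\text{for all }a\ne1.$$
At these states the greedy policy loses $\mu/2$ in mean reward. Transitions do not depend on the action, so with probability at least $1/2-o(1)$,
$$Q^*-Q^{\pi_K}\equiv\frac\gamma{1-\gamma}\cdot\frac1{|\Omega|}\int_\Omega\Big(\max_af_a(s)-f_{\pi_K(s)}(s)\Big)ds\ \gtrapprox\ n^{u_1-\omega}.$$
Letting $u_1$ increase to $\min\{c/2,\omega-2\omega^2\}$ completes the proof. ∎
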